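# Distributional synthetic controls overstate inequality under idiosyncratic shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks what distributional synthetic controls estimate when the individuals within each unit receive random shocks. The resulting bias has a sign. Even if the pre-treatment fit is perfect and all units follow the same linear law of motion, the synthetic unit is a mean-preserving spread of the true counterfactual. A policy without any effect therefore appears to reduce inequality. We characterize all Markov laws of motion with this property and show that none errs systematically in the other direction. In linear models we derive an exact formula for the variance bias. For additive shocks the worst-case Wasserstein error is exactly $\sqrt2$ times the standard deviation of the shock. Finally, other weights cannot remove the bias. For bounded initial outcomes and a Gaussian shock, no linear combination of any number of control quantile functions is correct, unless one control is a translate of the treated unit.

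## 1 Introduction

Distributional synthetic controls, introduced in Gunsilius (2023), carry the approach of Abadie, Diamond and Hainmueller (2010) over to entire outcome distributions. One writes the pre-treatment quantile function of the treated unit as a weighted average of those of the controls, and reuses the weights after the treatment. A leading purpose is to study inequality through counterfactual Lorenz curves and Gini coefficients.

The identification result in Gunsilius (2023, Theorem 1 of the arXiv version) allows unobservables to change over time, provided that the change preserves the weights. In applications to income, the most familiar change is that individuals receive shocks and trade places in the distribution. Does this preserve the weights? If it does not, what does the method estimate?

We give three answers. First, the error has a direction. Theorem 1 characterizes the laws of motion under which the synthetic unit is always at least as unequal as the true counterfactual. They include random walks, autoregressions, multiplicative shocks and ARCH models. Second, Theorem 2 determines the size of the error. For a random walk, the excess variance of the synthetic unit equals the amount by which the controls have moved closer together in Wasserstein space. Third, Theorem 3 shows that after a Gaussian shock there are generally no correct weights at all, even if they may be negative and are chosen with hindsight. Its proof rests on complex analysis.

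This article complements recent work on the method. Zhang, Zhang and Zhang (2024) show that the estimated weights are asymptotically as good as the best weights, assuming that pre- and post-treatment risks are close. Alvarez and Orestes (2026) develop inference that allows for imperfect approximation, and Chen and Feng (2023) add group-level heterogeneity. Liu (2026) replaces quantile averages by mixtures. To our knowledge, the sign and the size of the error caused by individual shocks have not been determined. The mechanism differs from the one in Ferman and Pinto (2021), where aggregate shocks distort the estimated weights. Here all distributions are known and the weights fit exactly.

We build on several known ideas. The sufficiency part of Theorem 1 extends the fact that comonotone sums are maximal in convex order (Meilijson and Nádas 1979, Dhaene et al. 2002), which Alvarez and Orestes (2026) apply to portfolios. Part (ii) of Theorem 2 reduces to the equality case of Wasserstein contraction under convolution, a question studied by Li (2025) and Fathi, Goldman and Tsodyks (2025). The closest antecedent of Theorem 3 is the conjecture of Delon and Desolneux (2020) that barycenters of two finite Gaussian mixtures are usually not Gaussian mixtures. Theorem 3 concerns arbitrary linear relations among any number of nonparametric location mixtures.

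## 2 A causal model with idiosyncratic shocks

### 2.1 The existing method

Unit $j=1$ is treated between periods $0$ and $1$, and units $j=2,\dots,J+1$ are controls. All distributions have finite second moments. We identify a distribution with its quantile function in $L^2(0,1)$, so that $\|Q-Q'\|$ is the $2$-Wasserstein distance.

Let $Q_j$ be the quantile function of unit $j$ in period $0$, and $R_j$ its quantile function in period $1$ without treatment. The target is $R_1$. For weights $\lambda$ in the unit simplex, the method reports
$$\hat R=\sum_{j=2}^{J+1}\lambda_jR_j .$$
We call the fit *perfect* if $Q_1=\sum_j\lambda_jQ_j$.

### 2.2 The setting with shocks

We assume that untreated outcomes satisfy
$$Y_{j1,N}=h(Y_{j0},\varepsilon),\tag{1}$$
where $\varepsilon$ is independent of $Y_{j0}$ and has the same law in all units, and $E[h(x,\varepsilon)^2]/(1+x^2)$ is bounded. Every Markov transition with this moment bound can be written as (1). Let $KQ$ denote the quantile function of $h(Y,\varepsilon)$ when $Y$ has quantile function $Q$, so that $R_j=KQ_j$. We call $K$ the *law of motion*.

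To compare inequality, define
$$G_Q(p)=\int_{1-p}^1Q(q)\,dq,\qquad \pi_Q(c)=\int_0^1(Q(q)-c)^+dq .$$
These functions are dual (Ogryczak and Ruszczyński 2002):
$$G_Q(p)=\inf_{c\in\mathbb R}\{\pi_Q(c)+pc\},\qquad \pi_Q(c)=\max_{p\in[0,1]}\{G_Q(p)-pc\}.\tag{2}$$
We write $Q\le_{icx}Q'$ if $G_Q\le G_{Q'}$, and $Q\le_{cx}Q'$ if the means also agree. These relations are equivalent to the ordering of the expectations of all increasing convex functions and of all convex functions, respectively (Shaked and Shanthikumar 2007). Thus $Q\le_{cx}Q'$ says that $Q'$ is a mean-preserving spread of $Q$. For positive outcomes, its Lorenz curve is then everywhere weakly lower.

## 3 The direction of the bias

### 3.1 A characterization

**Definition 1.** Let $C(x,c)=E(h(x,\varepsilon)-c)^+$. The law of motion is *convex* if $C$ is jointly convex in $(x,c)$. It is *increasing* if $C$ is nondecreasing in $x$.

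**Theorem 1.** *The following are equivalent.*

1. *The law of motion is convex.*
2. *$R_1\le_{icx}\hat R$ for all controls and weights with perfect fit.*
3. *The same holds when there are two controls and both start as point masses.*

*Moreover, $R_1\le_{cx}\hat R$ holds for all controls and weights with perfect fit if and only if the law of motion is convex and $E[h(x,\varepsilon)]$ is affine in $x$.*

Two classes of examples satisfy the last condition. The first is the random-coefficient model
$$Y_{j1,N}=A+BY_{j0},\tag{3}$$
where $\varepsilon=(A,B)$ has any square-integrable law. The second is $h(x,\varepsilon)=a+bx+\sigma(x)\varepsilon$ with $E\varepsilon=0$ and $\sigma\ge0$ convex, for instance $\sigma(x)=\sqrt{1+x^2}$. The intuition is that averaging at equal ranks pairs lucky individuals in one control with lucky individuals in every other. This produces the largest dispersion compatible with the control distributions.

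### 3.2 Bounds when the fit is imperfect

An inequality in the pre-treatment period can replace the perfect fit.

**Proposition 1.** *Let $K$ be convex, let $P$ and $P_1,\dots,P_n$ be quantile functions, and let $\theta$ lie in the unit simplex. If $P\le_{cx}\sum_i\theta_iP_i$, then $KP\le_{icx}\sum_i\theta_iKP_i$. If $K$ is also increasing, the hypothesis can be weakened to $P\le_{icx}\sum_i\theta_iP_i$.*

Taking $P=Q_1$ bounds the counterfactual from above. A lower bound comes from the placebo configuration, in which $P=Q_k$ is a control and the treated unit serves as a donor with weight $\theta_1>0$. For weights $\lambda$ and $\theta$ that satisfy the respective hypotheses,
$$\frac1{\theta_1}\Big(G_{R_k}-\sum_{j\ne1,k}\theta_jG_{R_j}\Big)\le G_{R_1}\le\sum_{j\ne1}\lambda_jG_{R_j}.\tag{4}$$
The hypotheses are linear constraints on the weights and involve only pre-treatment data. Least-squares weights need not satisfy them, so they have to be imposed.

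### 3.3 Stochastic differential equations

**Proposition 2.** *Let individual outcomes follow $dY_t=\mu(Y_t)\,dt+\sigma(Y_t)\,dW_t$ with $\mu$ and $\sigma\ge0$ Lipschitz. The law of motion is convex at every horizon if and only if $\mu$ and $\sigma$ are convex.*

This differs from the classical preservation of convexity by diffusions (Hajek 1985, Hobson 1998). For a martingale diffusion, $C$ is convex in $x$ alone whatever the shape of $\sigma$. It is joint convexity that restricts the volatility.

## 4 The size of the bias

We measure the dispersion among the controls by their weighted Fréchet variances
$$V_0=\sum_{2\le j<k}\lambda_j\lambda_k\|Q_j-Q_k\|^2,\qquad V_1=\sum_{2\le j<k}\lambda_j\lambda_k\|R_j-R_k\|^2 .$$
Both are observable.

**Theorem 2.** *Let model (3) hold and let the fit be perfect.*

*(i) We have*
$$\|\hat R-R_1\|^2\le\operatorname{Var}(\hat R)-\operatorname{Var}(R_1)=E[B^2]\,V_0-V_1 .$$

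*(ii) Let $B$ be a nonzero constant and let the support of $A$ be an unbounded interval. Then $\hat R=R_1$ if and only if all controls with positive weight are translates of one another in period $0$.*

*(iii) Let $B$ be a nonzero constant. For every law of $A$,*
$$\sup\|\hat R-R_1\|^2=2\operatorname{Var}(A),$$
*where the supremum is over all controls and weights with perfect fit. Two controls suffice to approach it.*

We add three remarks. First, suppose that the policy has no effect, that the shock is as in (ii), and that the weighted controls are not all translates. Then the treated unit strictly dominates its synthetic counterpart in the second order. Every consistent test of equality of the two distributions rejects with probability tending to one, despite the perfect fit.

Second, the variance can be corrected. Let $m$ and $\hat v^2>0$ be the mean and variance of $\hat R$, and put $v^2=\hat v^2-E[B^2]V_0+V_1$. Expanding squares shows that $\tilde R=m+(v/\hat v)(\hat R-m)$ satisfies
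$$\|\tilde R-R_1\|^2=\frac v{\hat v}\Big(\|\hat R-R_1\|^2-(\hat v-v)^2\Big).$$
Hence $\tilde R$ is strictly better whenever $\hat R$ is wrong. By (5) below, $E[B^2]$ is identified from three controls whose initial first and second moments are not collinear.

Third, the bound extends to an imperfect fit. Using the same shock for two distributions gives $\|KQ-KQ'\|^2\le E[B^2]\|Q-Q'\|^2$. Therefore, for any weights in the simplex,
$$\|\hat R-R_1\|\le\sqrt{E[B^2]}\,\Big\|Q_1-\sum_j\lambda_jQ_j\Big\|+\sqrt{E[B^2]V_0-V_1}.$$

We can now say which laws of motion preserve the weights, and also rule out a systematic bias of the opposite sign.

**Proposition 3.** *In model (1) the following are equivalent.*

1. *$\hat R\le_{cx}R_1$ for all controls and weights with perfect fit.*
2. *$\hat R=R_1$ for all controls and weights with perfect fit.*
3. *Either the law of motion is a deterministic affine map, or the law of $h(x,\varepsilon)$ does not depend on $x$.*

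## 5 Non-existence of correct weights

So far the weights were those of the pre-treatment period. One might hope that a shock merely moves the treated unit to another point in the span of the controls. The next result excludes this.

**Theorem 3.** *Let $X_1,\dots,X_n$ be bounded random variables, let $Z$ be an independent standard normal variable, and let $s_1,\dots,s_n>0$. Denote by $R_j$ the quantile function of $X_j+s_jZ$. If no two of the laws of $X_j/s_j$ are translates of each other, then $1,R_1,\dots,R_n$ are linearly independent on every open subinterval of $(0,1)$.*

Suppose that the initial outcomes are bounded and $h(x,\varepsilon)=x+sZ$ with $s>0$. Group the units into classes of translates and apply the theorem to one member of each class. It follows that
$$R_1=\alpha+\sum_{j=2}^{J+1}w_jR_j\quad\text{for some }\alpha,w_j\in\mathbb R$$
if and only if some control is a translate of the treated unit. Thus the method can be exact only when a single shifted control is already exact. Extrapolation, an intercept, or a restriction to a range of quantiles does not change this.

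The theorem also has a positive consequence. For controls of this form, the least-squares objective is strictly convex, so the optimal weights are unique.

## 6 Illustration

Consider two equally weighted Gaussian controls with a common mean and standard deviations $5$ and $35$. They fit a Gaussian treated unit with standard deviation $20$ perfectly. Add a Gaussian shock with standard deviation $12$. The standard deviations of the controls become $13$ and $37$, so the method predicts $25$. The true value is $\sqrt{544}\approx23.3$. As in Theorem 2, the variance bias is $V_0-V_1=225-144=81$. The method overstates the rise in the standard deviation by one half. It credits an ineffective policy with a gain of $2.1$ at the first decile and an equal loss at the ninth.

The inequality in Theorem 2(i) can be an equality. Let two equally weighted controls be uniform on $\{\pm\frac12\}$ and $\{\pm\frac32\}$. Let the treated unit and an additive shock both be uniform on $\{\pm1\}$. On the four quarters of $(0,1)$,
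$$R_1=(-2,0,0,2),\qquad \hat R=(-2,-\tfrac12,\tfrac12,2),$$
and $\|\hat R-R_1\|^2=V_0-V_1=\frac18$.

## 7 Conclusion

Under standard models of individual mobility, a perfectly fitting distributional synthetic control is an upper bound on counterfactual inequality. A finding that a policy raised inequality is then conservative. A finding that it lowered inequality may be an artifact, and $V_0$ and $V_1$ show how large the artifact can be. When shocks are known to be additive, deconvolution in the spirit of Bonhomme and Sauder (2011) is an alternative. The bounds (4) do not require that knowledge.

Our results concern population distributions and a law of motion common to all units. We do not claim that (4) is sharp. Theorem 3 rules out exact replication, but not good approximation by many controls, and we have not proved it for unbounded $X_j$.

## Appendix A: Proofs

Write $G_x$ for the function $G_Q$ when $Q$ is the quantile function of $h(x,\varepsilon)$.

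### A.1 Proof of Theorem 1

Let $C$ be convex. Fix $p$ and real numbers $c_j$, and put $c=\sum_j\lambda_jc_j$. By (2) and the perfect fit,
$$G_{R_1}(p)\le pc+\int_0^1C\Big(\sum_j\lambda_jQ_j(q),\sum_j\lambda_jc_j\Big)dq\le\sum_j\lambda_j\big[pc_j+\pi_{R_j}(c_j)\big].$$
Taking the infimum over each $c_j$ gives $G_{R_1}\le\sum_j\lambda_jG_{R_j}=G_{\hat R}$. So 1 implies 2, which implies 3.

Statement 3 says that $x\mapsto G_x(p)$ is convex for every $p$. Then $C(x,c)=\max_p\{G_x(p)-pc\}$ is jointly convex, which is 1.

If $E[h(x,\varepsilon)]$ is affine, then $R_1$ and $\hat R$ have equal means. Conversely, equality of the means for all pairs of point masses forces this function to be affine.

It remains to verify the two examples. In (3), $C(x,c)=E(A+Bx-c)^+$ is convex. If $h=m(x)+\sigma(x)\varepsilon$ with $E\varepsilon=0$ and $\sigma\ge0$, then
$$G_x(p)=p\,m(x)+\sigma(x)G_{Q_\varepsilon}(p),\qquad G_{Q_\varepsilon}\ge0,$$
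where $Q_\varepsilon$ is the quantile function of $\varepsilon$. This law of motion is therefore convex whenever $m$ and $\sigma$ are. ∎

### A.2 Proof of Proposition 1

We have $\pi_{KP}(c)=\int_0^1C(P(q),c)\,dq$. The function $C(\cdot,c)$ is convex, and in the second case also nondecreasing. Hence $KP\le_{icx}K(\sum_i\theta_iP_i)$. Theorem 1 gives $K(\sum_i\theta_iP_i)\le_{icx}\sum_i\theta_iKP_i$. ∎

### A.3 Proof of Proposition 2

Let $\mu$ and $\sigma$ be convex. Consider the Euler step
$$x\mapsto x+\delta\mu(x)+\sqrt\delta\,\sigma(x)\varepsilon,\qquad \varepsilon\text{ uniform on }\{\pm1\}.$$
It is convex by Section A.1. It is increasing for small $\delta$ because the coefficients are Lipschitz.

If $K$ is convex and $K'$ is convex and increasing, then Theorem 1 and Proposition 1 give $K'K\sum_j\lambda_jQ_j\le_{icx}\sum_j\lambda_jK'KQ_j$. So $K'K$ is convex, and by induction so is every iterate of the Euler step.

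With $\delta=t/n$, the $n$-th iterate started at $x$ converges in law to the diffusion $Y_t^x$ (Ethier and Kurtz 1986, Corollary 7.4.2). Its second moments are bounded in $n$, since the coefficients grow at most linearly. The functions $C$ thus converge pointwise, and the limit is convex.

Conversely, the Lipschitz condition and the Itô isometry give, for fixed $x$ as $t\to0$,
$$EY_t^x=x+t\mu(x)+O(t^{3/2}),\qquad \|Y_t^x-x-\sigma(x)W_t\|_{L^2}=O(t).$$
Hence $(G_x(1)-x)/t\to\mu(x)$ and $(G_x(\tfrac12)-x/2)/\sqrt t\to\sigma(x)/\sqrt{2\pi}$. Both are pointwise limits of convex functions of $x$. ∎

### A.4 Proof of Theorem 2

We use the following fact. If $Q\le_{cx}Q'$ and $g\in L^2(0,1)$ is nondecreasing, then $\langle g,Q'-Q\rangle\ge0$. It holds by definition for constants and for indicators of intervals $(1-p,1)$. It extends to nondecreasing step functions by addition, and to all $g$ by approximation.

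*Part (i).* Model (3) gives
$$\|KQ\|^2=E[A^2]+2E[AB]\int_0^1Q(q)\,dq+E[B^2]\,\|Q\|^2 .\tag{5}$$
Since $\sum_j\lambda_j\|Q_j\|^2=\|Q_1\|^2+V_0$, it follows that
$$\|R_1\|^2+E[B^2]V_0=\sum_j\lambda_j\|R_j\|^2=\|\hat R\|^2+V_1 .$$
The means of $R_1$ and $\hat R$ agree, which proves the identity. Next,
$$\|\hat R\|^2-\|R_1\|^2=\|\hat R-R_1\|^2+2\langle R_1,\hat R-R_1\rangle,$$
and the last term is nonnegative by Theorem 1.

Deterministic affine maps commute with averaging quantile functions. In the remaining parts we may therefore assume $B=1$ and $EA=0$.

*Part (ii).* If the controls with positive weight are translates, the treated unit is a translate of them, and $\hat R=R_1$.

Conversely, let $\hat R=R_1$, so that $V_0=V_1$. Let $U$ be uniform on $(0,1)$ and independent of $A$. The pair $(Q_j(U)+A,\,Q_k(U)+A)$ couples $R_j$ and $R_k$ at quadratic cost $\|Q_j-Q_k\|^2$. So this coupling is optimal whenever $\lambda_j\lambda_k>0$, and its support is monotone (Villani 2003, Proposition 2.24).

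Suppose that $Q_j-Q_k$ is not almost everywhere constant. Then there are common continuity points $q,q'$ at which the increments $d_j=Q_j(q')-Q_j(q)$ and $d_k=Q_k(q')-Q_k(q)$ differ. Choose $a,a'$ in the support of $A$ with $a-a'$ strictly between $d_j$ and $d_k$. The support points given by $(q',a')$ and $(q,a)$ differ by
$$\big(d_j-(a-a'),\ d_k-(a-a')\big).$$
These coordinates have opposite signs, contradicting monotonicity.

*Part (iii).* Put $s^2=\operatorname{Var}(A)$, $D_j=R_j-Q_j$ and $D=\sum_j\lambda_jD_j=\hat R-Q_1$. The coupling $(Y,Y+A)$ gives $\|D_j\|\le s$, so $\|D\|\le s$. Also
$$s^2=\|R_1\|^2-\|Q_1\|^2=\|D_1\|^2+2\langle Q_1,D_1\rangle .$$
Therefore
$$\|\hat R-R_1\|^2=\|D-D_1\|^2=\|D\|^2+s^2-2\langle\hat R,D_1\rangle\le2s^2,$$
because $Q_1\le_{cx}R_1$ by Jensen's inequality and $\hat R$ is nondecreasing.

For sharpness, let $P_{m,\ell}$ be the quantile function of the uniform law on $\{\ell,2\ell,\dots,m\ell\}$. Let $Q_A$ be that of $A$, and put $T_m(q)=Q_A(mq\bmod1)$. Then
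$$KP_{m,\ell}-P_{m,\ell}\to T_m\quad\text{in }L^2\text{ as }\ell\to\infty .$$
Indeed, for bounded $A$ the two sides are equal once $\ell$ is large. Truncating $A$ changes each side by at most the $L^2$ truncation error, uniformly in $\ell$.

Take $Q_2=0$, $Q_3=P_{m,\ell/\eta}$ and weights $(1-\eta,\eta)$, so that $Q_1=P_{m,\ell}$. As $\ell\to\infty$,
$$\hat R-R_1=(1-\eta)D_2+\eta D_3-D_1\to(1-\eta)(Q_A-T_m).$$
We have $\|Q_A\|=\|T_m\|=s$. Moreover, $T_m\to0$ weakly as $m\to\infty$, since $T_m$ has period $1/m$ and mean zero. Letting $m\to\infty$ and $\eta\to0$ gives the squared error $2s^2$. ∎

### A.5 Proof of Proposition 3

Clearly 3 implies 2, and 2 implies 1. Assume 1 and apply it to point masses. Then $G_x(1)$ is affine in $x$ and $G_x(p)$ is concave in $x$. The function $x\mapsto G_x(p)-pG_x(1)$ is concave and nonnegative on $\mathbb R$, hence constant. So $h(x,\varepsilon)$ has the law of $A+bx$ for a constant $b$ and a fixed random variable $A$.

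Theorem 1 now gives $R_1\le_{cx}\hat R$, so $\hat R=R_1$ whenever the fit is perfect. By Theorem 2(iii), either $b=0$ or $\operatorname{Var}(A)=0$. ∎

### A.6 Proof of Theorem 3

The plan is to continue a hypothetical linear relation into the complex plane. There, distant branches of each quantile function have derivative tending to zero. This forces the optimal transport map between two of the units to be algebraic, and then to be a translation.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, extended to entire functions.

**Lemma 1.** *Let $|X|\le\beta$, $F(z)=E\Phi(z-X)$ and $f=F'$. For almost every $u\in\mathbb C$, the set $\{z:F(z)=u,\ |f(z)|\le M\}$ is finite for every $M$.*

*Proof.* From $1-F(z)=\int_0^\infty f(z+t)\,dt$ we obtain
$$H(z):=e^{z^2/2}(1-F(z))=E\int_0^\infty e^{z(X-t)}\varphi(t-X)\,dt .$$
This formula and its counterpart for $-X$ give
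$$|e^{z^2/2}(1-F(z))|\le e^{\beta|z|}\ \ (\operatorname{Re}z\ge0),\qquad |e^{z^2/2}F(z)|\le e^{\beta|z|}\ \ (\operatorname{Re}z\le0).\tag{6}$$
Hence $|H(z)|\le2e^{\beta|z|}$ for $|\arg z|\le3\pi/4$. Restricting the integral to $t\le1$ gives $H(x)\ge\varphi(\beta+1)e^{-(\beta+1)x}$ for $x\ge0$.

By reflection it suffices to consider $\operatorname{Re}z\ge0$. We show that for each positive integer $M$ the set
$$\mathcal B=\{z:\operatorname{Re}z\ge0,\ |f(z)|\le M,\ 1/M\le|1-F(z)|\le M\}$$
has finite area. The lemma then follows from the change-of-variables formula
$$\int_{\mathbb C}\#\{z\in\mathcal B:F(z)=u\}\,d^2u=\int_{\mathcal B}|f(z)|^2\,d^2z\le M^2\operatorname{area}(\mathcal B).$$

Let $r$ run through the large powers of $2$. The functions $v_r(\zeta)=r^{-1}\log|H(r\zeta)|$ are subharmonic on the domain $\{1/5<|\zeta|<5,\ |\arg\zeta|<3\pi/4\}$. They are uniformly bounded above, and uniformly bounded below at $\zeta=1$. Such a family is bounded in $L^1_{loc}$ (Hörmander 1990, Theorem 4.1.9).

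Testing $\Delta v_r$ against a cutoff function shows that $H(r\zeta)$ has $O(r)$ zeros $\zeta_i$, counted with multiplicity, in
$$\mathcal U=\{1/4<|\zeta|<4,\ |\arg\zeta|<2\pi/3\}.$$
Write
$$\log|H(r\zeta)|=\sum_i\log|\zeta-\zeta_i|+\chi_r(\zeta).\tag{7}$$
The function $\chi_r$ is harmonic on $\mathcal U$ with $L^1$ norm $O(r)$. So $\chi_r$ and its gradient are $O(r)$ on the compact subset $\{1\le|\zeta|\le2,\ \operatorname{Re}\zeta\ge0\}$. We split the points $\zeta$ of this subset with $r\zeta\in\mathcal B$ into two parts.

*First part: $|\arg\zeta|\ge\pi/3$.* Here $|H(r\zeta)|\le Me^{-r^2/4}$. The sum in (7) has $O(r)$ terms, so some $|\zeta-\zeta_i|$ is at most $e^{-\kappa r}$, with $\kappa>0$ independent of $r$. The corresponding part of $\mathcal B$ has area $O(r^3e^{-2\kappa r})$, which is summable.

*Second part: $|\arg\zeta|\le\pi/3$.* Since $H'/H=z-f/(1-F)$, we have $|(H'/H)(r\zeta)|\ge r-M^2$. Differentiating (7) gives
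$$r\,\frac{H'}{H}(r\zeta)=\sum_i\frac1{\zeta-\zeta_i}+O(r).$$
Zeros with $\operatorname{Re}\zeta_i<1/4$ contribute $O(r)$, because $\operatorname{Re}\zeta\ge1/2$. Let $n_r$ be the number of the remaining zeros. For large $r$, the sum of $|\zeta-\zeta_i|^{-1}$ over them is at least $r^2/2$.

Let $a$ be the area of the second part in the $\zeta$-plane. The integral of $|\zeta-\zeta_i|^{-1}$ over a set of area $a$ is at most $2\sqrt{\pi a}$. Hence $ar^2/2\le2n_r\sqrt{\pi a}$, and the corresponding part of $\mathcal B$ has area
$$r^2a\le16\pi(n_r/r)^2 .$$

The integral formula for $H$ shows that $e^{-\beta z}H(z)$ is bounded in the right half-plane. Its zeros there satisfy the Blaschke condition $\sum\operatorname{Re}z/(1+|z|^2)<\infty$. Each zero counted in $n_r$ contributes at least $1/(68r)$ to this series and is counted for at most four values of $r$. Thus $\sum_rn_r/r<\infty$, and $\mathcal B$ has finite area. ∎

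We now prove the theorem. Dividing $R_j$ by $s_j$, we may assume $s_j=1$. Put $F_j(z)=E\Phi(z-X_j)$ and $f_j=F_j'$, and let $\beta$ bound all $|X_j|$. The $R_j$ are real analytic, so a linear relation on a subinterval holds on $(0,1)$.

Suppose that there is a nontrivial relation, and choose one that involves as few $R_j$ as possible. After relabeling, $\sum_{j=1}^nc_jR_j$ is constant with all $c_j\ne0$. Clearly $n\ge2$.

*Step 1: Continuation of the relation.* Let $\Gamma$ be the connected component of
$$\{z\in\mathbb C^n:F_1(z_1)=\dots=F_n(z_n),\ f_j(z_j)\ne0\text{ for all }j\}$$
that contains the curve $(R_1(q),\dots,R_n(q))$. It is a Riemann surface on which $u=F_1(z_1)$ and each $z_j$ are local coordinates, with $dz_j/du=1/f_j(z_j)$. For a nonempty index set $I$ put
$$S_I=\sum_{j\in I}\frac{c_j}{f_j(z_j)} .$$
By the identity theorem, $S_{\{1,\dots,n\}}$ vanishes on $\Gamma$. By minimality, no $S_I$ with $I$ a proper subset vanishes identically. Each of these therefore has countably many zeros.

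Let $\Lambda$ consist of the critical values and the finite asymptotic values of all $F_j$. By (6) the $F_j$ have finite order. The Denjoy–Carleman–Ahlfors theorem states that an entire function of finite order has finitely many asymptotic values (Nevanlinna 1970, Chapter XI). So $\Lambda$ is countable.

A path in $\mathbb C\setminus\Lambda$ lifts uniquely through $F_j$ from any preimage of its starting point. Indeed, a lift that cannot be continued either accumulates at a critical point or tends to infinity. In both cases the path meets $\Lambda$.

*Step 2: Each coordinate has finite fibers.* The set $u(\Gamma)$ is open. Choose $p\in\Gamma$ such that $u(p)$ avoids $\Lambda$, the null sets of Lemma 1 for all $F_j$, and the values of $u$ at the zeros of all $S_I$ with $I$ proper.

Fix $k$, and suppose that $z_k$ takes the value $z_k(p)$ at distinct points $p_1,p_2,\dots$ of $\Gamma$. Pass to a subsequence along which each coordinate is either constant or takes pairwise distinct values. The set $I$ of constant coordinates contains $k$ and is proper. For $j\notin I$, Lemma 1 gives $|f_j(z_j(p_i))|\to\infty$. Hence
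$$S_I(p_i)=-\sum_{j\notin I}\frac{c_j}{f_j(z_j(p_i))}\to0 .$$
The left side does not depend on $i$, so it is zero. Since $u(p_i)=u(p)$, this contradicts the choice of $p$. The fiber therefore has a finite number $N_k\ge1$ of points.

The set $F_k^{-1}(\Lambda)$ is countable, so its complement is dense and path connected. By Step 1, paths in this complement lift uniquely through $z_k:\Gamma\to\mathbb C$. All fibers over it thus have $N_k$ points. As $z_k$ is a local homeomorphism, no fiber has more. Consequently the set $\Omega_k$ of values taken exactly $N_k$ times is open and has countable complement, and $z_k$ is a covering over $\Omega_k$.

*Step 3: The map $R_2\circ F_1$ is algebraic.* Write $z=z_1$ and $w=z_2$. Choose a small closed disc in $\Omega_2$ with center $w_0$. Its preimage under $w$ is compact. So $g=1/(w-w_0)$ has finitely many poles on $\Gamma$, all simple, and is bounded away from them. If $\mathcal N$ is the finite set of values of $z$ at these poles, then
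$$|g|\le\text{const}\cdot\Big(1+\sum_{a\in\mathcal N}|z-a|^{-1}\Big)\quad\text{on }\Gamma .$$

Consider the elementary symmetric functions of the $N_1$ values of $g$ on a fiber of $z$. They are holomorphic on $\Omega_1\setminus\mathcal N$. Closed countable sets are removable for bounded holomorphic functions, so they extend to $\mathbb C\setminus\mathcal N$. By the last bound they have at most poles on $\mathcal N$ and are bounded at infinity. They are therefore rational. It follows that $g$, and hence $w$, is an algebraic function of $z$.

*Step 4: This algebraic function is a translation.* Let $\mathcal C$ be its compact Riemann surface. Then $z$ and $w$ are nonconstant meromorphic functions on $\mathcal C$, and $F_1(z)=F_2(w)$ away from their poles. They have the same poles, since otherwise $F_1$ or $F_2$ would be bounded near infinity and thus constant.

Fix a pole and a local coordinate $t$ vanishing there. Let $m$ be the larger of the two pole orders. We can write $f_j=\varphi L_j$ with $L_j(z)=Ee^{zX_j-X_j^2/2}$, so that $|L_j(z)|\le e^{\beta|z|}$. Differentiating $F_1(z)=F_2(w)$ gives
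$$e^{(w^2-z^2)/2}=\frac{\psi_2}{\psi_1},\qquad \psi_1=L_1(z)\frac{dz}{dt},\quad \psi_2=L_2(w)\frac{dw}{dt}.$$
Each $\psi_i$ is holomorphic and not identically zero on a punctured disc, with $\log^+|\psi_i|=O(|t|^{-m})$.

The mean of $\log|\psi_i|$ over the circle $|t|=\rho$ is convex in $\log\rho$. It is therefore at least $-O(\log(1/\rho))$ as $\rho\to0$. So the mean of $\big|\log|\psi_i|\big|$ is $O(\rho^{-m})$, and so is the mean of $|\operatorname{Re}(w^2-z^2)|$. Hence $(w-z)(w+z)$ has a pole of order at most $m$. One of the two factors has a pole of order exactly $m$, so the other is bounded.

Suppose that $w+z$ is the bounded factor. Approach the pole along a path on which $z$ is real and tends to $+\infty$. Then $F_1(z)\to1$, whereas $F_2(w)\to0$ by (6). This is impossible.

Thus $w-z$ is bounded near every pole. It is holomorphic on the compact surface $\mathcal C$, and so equals a constant $c$. On the real curve this means $F_1(x)=F_2(x+c)$ for all $x\in\mathbb R$, with $c$ real. The Gaussian characteristic function has no zeros, so $X_2$ has the law of $X_1+c$. This contradicts the hypothesis. ∎
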